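# Heterogeneity Accelerates DRAG: Near-Tight Round Complexity of Divergence-Based Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence-based adaptive aggregation (DRAG) was designed to suppress client drift in federated learning. Its known guarantees worsen with heterogeneity and never improve on federated averaging (FedAvg). We ask whether DRAG can be provably faster than FedAvg, and find that it can, because of the drift. To leading order, DRAG adds to the FedAvg step a push along its reference direction, whose length is set by the disagreement among the workers. The speedup is governed by a "drift diversity" $k$, which is at least the effective rank of the drifts. With full participation, one exact gradient step per round and large enough drifts, the best-tuned DRAG needs $\tilde\Theta\big(LR^2/(k\epsilon)+\sqrt{LR^2/\epsilon}\big)$ rounds on smooth convex problems. On non-convex problems with a Lipschitz Hessian, it finds an $\epsilon$-stationary point in $O(k^{-1}\epsilon^{-2}+\epsilon^{-7/4})$ rounds. Sufficiently diverse workers thus give DRAG the optimal first-order rates, up to logarithms in the convex case. With identical workers, its worst-case convex rate is no better than that of FedAvg under any tuning.

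## I. Introduction

In federated learning (FL), a parameter server (PS) combines updates from workers that hold different data. FedAvg [3] averages these updates. Their disagreement is usually treated as an error to be cancelled, for example by control variates [4].

Zhu, Zhang, Liu and Wang [1] proposed a geometric alternative. Their algorithm, DRAG, pulls each update toward a running reference direction, by an amount that grows with the angle between the two. On highly heterogeneous CIFAR-10 data, they report that it needs as little as a quarter of the rounds of FedAvg. Their analysis does not account for any such gain, which raises two questions.

**Question 1: Where can a speedup come from?** Dragging barely changes updates that agree with the reference direction, so a gain should come from those that disagree. We show that the drifts, which cancel under averaging, leave a forward push after dragging. The push does not shrink with the global gradient, and it turns the reference direction into a momentum variable with self-adjusting friction.

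**Question 2: How large can it be?** The push is slightly stronger along the principal directions of the drifts, and this bias can trap the iterates. We show that it caps the speedup at a factor $k$ that measures how evenly the drifts are spread.

**Our contributions:**

- For convex objectives, the unmodified DRAG iteration improves on the worst-case complexity of FedAvg by the factor $k$, up to logarithms, until it reaches Nesterov's rate (Theorem 1).
- For non-convex objectives with a Lipschitz Hessian, it gains the factor $k$ until it reaches the optimal rate $\epsilon^{-7/4}$. It uses constant parameters and no restarts (Theorem 2).
- The factor $k$ cannot be improved, and it disappears for identical workers. This holds for every tuning in the convex case, and for every tuning with stepsize at most $4/L$ in the non-convex case (Theorem 3).

## II. Related Works

The analyses of DRAG in [1] and in its 2026 successor [2] bound the average squared gradient norm by a term of order $1/T$ plus a residual that grows with heterogeneity. They allow stochastic gradients, local steps and client sampling. Even with exact gradients and full participation, they certify nothing better than order $\epsilon^{-2}$ rounds.

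Disagreement is known to help in other settings. Gradient diversity permits larger mini-batches [5]. FedExP [6] and FedExProx [7] exploit extrapolated server steps. Zhu and Ye [8] find that heterogeneity can help primal-dual methods. These works study different algorithms and mechanisms.

The optimal first-order rate for smooth convex minimization is $\epsilon^{-1/2}$ [9]. With a Lipschitz Hessian, the non-convex rate $\epsilon^{-7/4}$ is due to [10], [11], and Zhou [12] proved it optimal for deterministic methods. Restart-free methods designed to attain it appear in [13], [14]. What is new here is that an existing aggregation rule attains these rates through heterogeneity, together with the amount of diversity this requires.

Our non-convex proof borrows two ideas. The first is to correct the energy by a gradient–velocity term [15]. The second is to average the iterates with the weights that the momentum assigns to past gradients [16]. Motion at constant speed is also familiar from sampling [17].

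Section III gives the model and Section IV isolates the push. Sections V and VI state the upper and lower bounds, and Section VII concludes. The proofs are in the Appendix.

## III. System Model

There are $M$ workers, and the goal is to minimize $f=\frac1M\sum_m F_m$ over $\mathbb R^d$. In round $t$, every worker uploads $g_m^t=-\eta\nabla F_m(\theta^t)$. We write $\nabla_t=\nabla f(\theta^t)$ and assume $\nabla_0\ne0$.

DRAG has constant parameters $\eta>0$, $c\in[0,1]$ and $\alpha\in(0,1]$. It starts from the reference direction $r^0=-\eta\nabla_0$. With $u^t=r^t/\|r^t\|$, the PS computes

$$\lambda_m^t=c\Big(1-\frac{\langle g_m^t,u^t\rangle}{\|g_m^t\|}\Big),\qquad v_m^t=(1-\lambda_m^t)g_m^t+\lambda_m^t\|g_m^t\|u^t,\tag{1}$$

$$\Delta^t=\frac1M\sum_m v_m^t,\qquad \theta^{t+1}=\theta^t+\Delta^t,\qquad r^{t+1}=(1-\alpha)r^t+\alpha\Delta^t.\tag{2}$$

The sign of the model update follows the appendix of [1], and [2]. We set $v_m^t=0$ if $g_m^t=0$, and $u^t=u^{t-1}$ if $r^t=0$. FedAvg is the case $c=0$. Matrix norms are operator norms.

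## IV. The Push Hidden in DRAG

### A. Definitions

*1) Push matrix.* The drift of worker $m$ is $d_m(\theta)=\nabla F_m(\theta)-\nabla f(\theta)$. Let $N(z)=\|z\|I+zz^\top/\|z\|$, with $N(0)=0$, and define

$$P(\theta)=\frac1M\sum_mN\big(d_m(\theta)\big),\qquad b(\theta)=\lambda_{\min}\big(P(\theta)\big).\tag{3}$$

The number $b(\theta)$ lies between the mean drift norm and twice that mean.

*2) Drift diversity.* The drifts have *diversity* $k\in[1,\infty]$ at $\theta$ if $\lambda_{\max}(P(\theta))\le(1+1/k)\,b(\theta)$.

We have $P=(\operatorname{tr}A)I+A$, where $A=\frac1M\sum_m d_md_m^\top/\|d_m\|$. Hence $k$ can always be taken to be the effective rank $\operatorname{tr}A/\|A\|\ge1$. Drifts that form a regular simplex have $k=M-1$, and even $k=\infty$ if $d=M-1$.

### B. Equivalent Description

**Lemma 1.** *For all parameters,*

$$\big\|\Delta^t+\eta\nabla_t-\eta cP(\theta^t)u^t\big\|\le5c\eta\|\nabla_t\|.\tag{4}$$

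*If every $F_m$ is $L$-smooth, then $b$ is $6L$-Lipschitz.*

Put $\beta_t=c\,b(\theta^t)$. With diversity $k$, Lemma 1 gives

$$\Delta^t=\eta\big(-\nabla_t+\beta_tu^t+\xi^t\big),\qquad\|\xi^t\|\le\beta_t/k+5c\|\nabla_t\|.\tag{5}$$

A round of DRAG is therefore a gradient step, a push of length $\eta\beta_t$, and an error. For $\alpha=1/2$ and $r^t\neq0$, it follows that

$$r^{t+1}=\mu_tr^t-\frac\eta2(\nabla_t-\xi^t),\qquad\mu_t=\frac12\Big(1+\frac{\eta\beta_t}{\|r^t\|}\Big).\tag{6}$$

Without drift, $\mu_t=1/2$. With drift, $\mu_t$ is close to one whenever $\|r^t\|$ is close to the push length.

Unrolling (6) assigns weights to the past gradients. The total weight, and the matching average of the iterates, are given by $Z_0=1$, $\bar\theta^0=\theta^0$ and

$$Z_{t+1}=\mu_tZ_t+\frac12,\qquad\bar\theta^{t+1}=\bar\theta^t+\frac{\theta^t-\bar\theta^t}{2Z_{t+1}}.\tag{7}$$

The PS can compute both from the uploads. They only select the output in Theorem 2 and do not affect the iteration.

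## V. Convergence Analysis

**Assumption 1** (Smoothness). *Every $F_m$ has an $L$-Lipschitz gradient, and $f^*=\inf f$ is finite.*

**Assumption 2** (Diverse drift). *There are $\sigma>0$, $\chi\ge1$ and $k\ge1$ such that, at every $\theta$, the drifts have diversity $k$ and $\sigma/\chi\le b(\theta)\le\sigma$.*

Assumption 2 is used only at the iterates. It holds with $\chi=1$ whenever the drifts are constant and not all zero. This occurs in linear or logistic regression when the workers share a feature distribution but label it differently.

Throughout this section, $O(\cdot)$ hides constants that depend only on $\chi$, and

$$\alpha=\frac12,\qquad\eta=\frac1{1000L},\qquad a=\frac1{2000\chi^2}.\tag{8}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $f$ be convex, with a minimizer within distance $R$ of $\theta^0$. For $0<\epsilon\le LR^2$, put $n=\sqrt{LR^2/\epsilon}$, $\Lambda=\log(72n^2)$ and*

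$$K=\min\Big\{k,\ \frac n{\sqrt\Lambda},\ \frac{\sigma n}{\Lambda LR}\Big\},\qquad c=\frac{aK\epsilon}{\sigma R}.$$

*Then $f(\theta^t)-f^*\le\epsilon$ for some*

$$t=O\Big(\frac{\sqrt\Lambda\,n^2}{K}\Big)=\tilde O\bigg(\frac{LR^2}{k\epsilon}+\Big(1+\frac{LR}\sigma\Big)\sqrt{\frac{LR^2}\epsilon}\bigg).\tag{9}$$

The bound improves as the drifts become larger or more diverse.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\nabla^2f$ be $\rho$-Lipschitz and $f(\theta^0)-f^*\le\Gamma$. For $\epsilon>0$, suppose that*

$$1\le K\le\min\Big\{\frac k8,\ \Big(\frac{L^2}{\rho\epsilon}\Big)^{1/4},\ \Big(\frac\sigma\epsilon\Big)^{1/3}\Big\},\qquad c=\frac{aK\epsilon}\sigma.$$

*Let $\tau$ be the first round with $\|r^\tau\|\le\eta\epsilon Z_\tau/2$. Then $\|\nabla f(\bar\theta^\tau)\|\le\epsilon$ and*

$$\tau=O\Big(\frac{L\Gamma}{K\epsilon^2}+K\log2K\Big).\tag{10}$$

For $k\ge8$ and small enough $\epsilon$, the largest admissible $K$ gives

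$$\tau=O\Big(\frac{L\Gamma}{k\epsilon^2}+\frac{L^{1/2}\rho^{1/4}\Gamma}{\epsilon^{7/4}}\Big).$$

Both proofs rest on one dichotomy. If $\mu_t$ is on average noticeably below one, an energy decreases. Otherwise $r^t$ accumulates many gradients while remaining short, which is possible only if the target accuracy has been reached.

**Remark 1** (Local steps). Suppose the $F_m$ are quadratics with a common Hessian $H\succeq0$. Then $U$ local steps of size $\eta/U$ produce the upload $-\eta J\nabla F_m$, where $J=\frac1U\sum_{j<U}(I-\eta H/U)^j$ satisfies $0.999I\preceq J\preceq I$. This is our model with Hessian $JH$ and drifts $Jd_m$. The minimizers are unchanged, and the optimality gap and effective rank change by less than one percent. With $k$ taken as the effective rank, (9) thus holds for every $U$.

**Remark 2** (Supplying the push directly). The proofs use DRAG only through (2), (5) and the slow variation of $\beta_t$. They therefore cover the rule $\Delta^t=\frac1M\sum_mg_m^t+\eta\beta u^t$, where $\beta$ is the value prescribed above for $c\sigma$. For this rule both theorems hold with $k=\sigma=\infty$ and $\chi=1$, without Assumption 2.

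## VI. Lower Bounds

### A. Setting Up

Fix an integer $k\ge1$ and $\sigma\ge0$. Take $2k$ workers in $\mathbb R^{k+1}$ with $F_m(\theta)=f(\theta)+\langle d_m,\theta\rangle$. Their drifts are $\pm\sigma e_j$ for the $k$ indices $j\ne2$. Then

$$P=\sigma I+\frac\sigma k\,(I-e_2e_2^\top),$$

so Assumption 2 holds with $\chi=1$ when $\sigma>0$.

### B. Performance Limits

**Theorem 3.** *There is an absolute constant $C$ such that the following hold in this setting, for all $\eta>0$, $c\in[0,1]$ and $\alpha\in(0,1]$.*

*(a) If $\epsilon\le LR^2/C$, there is an $L$-smooth convex $f$, with a minimizer within distance $R$ of $\theta^0$, such that $f(\theta^t)-f^*>\epsilon$ for all $t\le LR^2/(Ck\epsilon)$.*

*(b) Let $\eta\le4/L$ and $\epsilon\le\min\{(L\Gamma)^{1/2},(\rho\Gamma^2)^{1/3}\}/C$. There is an $L$-smooth $f$, with $\rho$-Lipschitz Hessian and $f(\theta^0)-f^*\le\Gamma$, such that $\|\nabla f\|>\epsilon$ on the convex hull of $\{\theta^t:t\le L\Gamma/(Ck\epsilon^2)\}$.*

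*If $c=0$ or $\sigma=0$, both statements hold with $k$ replaced by $1$.*

The terms $\epsilon^{-1/2}$ and $\epsilon^{-7/4}$ are also necessary. Place the drifts in coordinates on which $f$ does not depend. In the remaining coordinates, DRAG is a deterministic first-order method that moves in the span of past gradients of $f$. In high dimension, such methods have worst-case convex error at least $3LR^2/(32(T+1)^2)$ through round $T$ [9, Theorem 2.1.7]. They also need $\Omega(\epsilon^{-7/4})$ rounds in the setting of Theorem 2 [12].

**Corollary 1.** *Fix $\chi$, let $k$ be an integer, and let $\sigma\ge LR$ and $\epsilon\le LR^2/C$. Over the problems of Theorem 1, the best-tuned DRAG first reaches accuracy $\epsilon$, in the worst case, after*

$$\tilde\Theta\bigg(\frac{LR^2}{k\epsilon}+\sqrt{\frac{LR^2}\epsilon}\bigg)$$

*rounds. FedAvg with any constant stepsize needs $\Omega(LR^2/\epsilon)$ rounds on the same class. So does DRAG with identical workers.*

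## VII. Conclusion

DRAG converts client drift into momentum. Its worst-case gain over FedAvg is the diversity of the drifts, up to the limit that applies to all first-order methods.

The guarantees concern the best iterate or the average (7), and $c$ is tuned to the target accuracy. The constants are large and unoptimized, so the results identify a mechanism and its scaling but do not predict the speedups measured in [1]. Client sampling, stochastic gradients, local steps beyond Remark 1, and the exact dependence on $\sigma$ when $\sigma<LR$ are not settled here.

## Appendix

### A. Proof of Lemma 1

For $z\ne0$, put $\hat z=z/\|z\|$ and write $h=s\hat z+h_\perp$ with $h_\perp\perp z$. The derivative of $N$ at $z$ in direction $h$ is

$$s(I+\hat z\hat z^\top)+h_\perp\hat z^\top+\hat zh_\perp^\top.$$

Its norm is at most $2|s|+\|h_\perp\|\le3\|h\|$. Since $N$ is continuous at $0$, it is $3$-Lipschitz. Each $d_m$ is $2L$-Lipschitz, so $P$ and $b$ are $6L$-Lipschitz.

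Expanding (1) gives

$$v_m^t=g_m^t+c\big[N(g_m^t)u^t-g_m^t-\langle g_m^t,u^t\rangle u^t\big].$$

The matrix $N(g_m^t)=\eta N(d_m(\theta^t)+\nabla_t)$ is within $3\eta\|\nabla_t\|$ of $\eta N(d_m(\theta^t))$. The other two terms in the bracket are linear in $g_m^t$, so each has an average of norm at most $\eta\|\nabla_t\|$. Averaging over $m$ proves (4). ∎

### B. Three Common Estimates

In Appendices B–D, we assume (8), Assumptions 1 and 2, and $0<c\le1/20$. Both theorems choose such a $c$. Put

$$\ell=\eta L=10^{-3},\qquad\beta=c\sigma,\qquad G_t=\|\nabla_t\|+\beta,\qquad p^t=\Delta^t+\eta\nabla_t.$$

Note that $\beta/\chi\le\beta_t\le\beta$. We also use the standard bound $\|\nabla f\|^2\le2L(f-f^*)$.

**Lemma 2** (Speed). *For all $t$,*

$$\|\Delta^t\|\le2\eta G_t,\qquad|G_{t+1}-G_t|\le2\ell G_t,\qquad\|r^{t+1}\|\le\tfrac52\eta G_t,$$

$$\eta\big(\tfrac12\|\nabla_t\|-3\beta\big)\le\|r^t\|\le3\eta G_t.$$

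*Proof.* By (5), $\|p^t\|\le\eta(2\beta+\|\nabla_t\|/4)$. This gives the first bound. It follows that $\|\nabla_{t+1}-\nabla_t\|\le2\ell G_t$, which gives the second. The others follow from $r^{t+1}=(r^t+\Delta^t)/2$ and the claim

$$\|r^t+\eta\nabla_t\|\le\eta\big(\tfrac12\|\nabla_t\|+3\beta\big).$$

The claim holds at $t=0$. If it holds at $t$, then

$$r^{t+1}+\eta\nabla_{t+1}=\tfrac12(r^t+\eta\nabla_t)+\tfrac12p^t+\eta(\nabla_{t+1}-\nabla_t)$$

has norm at most

$$\eta\big(\tfrac38\|\nabla_t\|+\tfrac52\beta+2\ell G_t\big)\le\eta\big(\tfrac12\|\nabla_t\|+3\beta-\ell G_t\big)\le\eta\big(\tfrac12\|\nabla_{t+1}\|+3\beta\big).\qquad∎$$

Let $x^t=\theta^t-r^t$ and, in the setting of Theorem 2, $H_t=\nabla^2f(\theta^t)$. Define the energy

$$E_t=\frac{\|r^t\|^2}\eta-f^*+\begin{cases}f(x^t)&\text{(Theorem 1)},\\[2pt] f(\theta^t)-\frac12\langle\nabla_t,r^t\rangle-\frac14\langle r^t,H_tr^t\rangle&\text{(Theorem 2)}.\end{cases}\tag{11}$$

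Set $\vartheta=0$ in the first case and $\vartheta=112\rho\eta^3\beta^3$ in the second.

**Lemma 3** (Energy). *In both cases,*

$$E_t-E_{t+1}\ge\frac{\|r^t\|^2-\|p^t\|^2}{2\eta}+\frac\eta8\|\nabla_t\|^2-\vartheta.$$

*Proof.* Write $r=r^t$, $\delta=r^{t+1}-r^t$ and $g=-\eta\nabla_t$. Then $\Delta^t=r+2\delta$ and $p^t=r+2\delta-g$. Expanding the squares gives, for any real $s$,

$$\|r+\delta\|^2-\|r\|^2-\langle g,r+s\delta\rangle=\frac{\|p^t\|^2-\|r\|^2}2-\|\delta\|^2+(2-s)\langle g,\delta\rangle-\frac{\|g\|^2}2.\tag{12}$$

*Convex case.* We have $x^{t+1}=\theta^t+\delta$ and $x^t=\theta^t-r$. Smoothness and convexity at $\theta^t$ give

$$\eta\big(f(x^{t+1})-f(x^t)\big)\le-\langle g,r+\delta\rangle+\tfrac\ell2\|\delta\|^2.$$

Apply (12) with $s=1$ and use $\langle g,\delta\rangle\le\frac38\|g\|^2+\frac23\|\delta\|^2$.

*Non-convex case.* On the segment $[\theta^t,\theta^{t+1}]$, the Hessian is within $\omega=\min\{2L,2\rho\eta G_t\}$ of $H_t$. Up to a remainder, the three terms in the second line of (11) change by

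$$\langle\nabla_t,\Delta^t\rangle+\tfrac12\langle\Delta^t,H_t\Delta^t\rangle,\qquad-\tfrac12\langle\nabla_t,\delta\rangle-\tfrac12\langle H_t\Delta^t,r+\delta\rangle,\qquad-\tfrac14\langle2r+\delta,H_t\delta\rangle.$$

These sum to $\langle\nabla_t,r+\frac32\delta\rangle+\frac34\langle\delta,H_t\delta\rangle$. By Lemma 2, the total remainder is at most

$$\omega\big(\tfrac12\|\Delta^t\|^2+\tfrac12\|\Delta^t\|\|r^{t+1}\|+\tfrac14\|r^{t+1}\|^2\big)\le7\omega\eta^2G_t^2.$$

Apply (12) with $s=3/2$ and use $\frac12\langle g,\delta\rangle\le\frac14\|g\|^2+\frac14\|\delta\|^2$. This yields

$$E_t-E_{t+1}\ge\frac{\|r\|^2-\|p^t\|^2}{2\eta}+\frac\eta4\|\nabla_t\|^2-7\omega\eta^2G_t^2.$$

If $\|\nabla_t\|\ge\beta$, the remainder is at most $56\ell\eta\|\nabla_t\|^2\le\frac\eta8\|\nabla_t\|^2$. Otherwise $G_t\le2\beta$, and it is at most $\vartheta$. ∎

**Lemma 4** (Potential). *Let $r^t\ne0$ and $\Lambda\ge1$. Suppose $W_t,W_{t+1}\in[1,e^\Lambda]$ and $W_{t+1}\ge\mu_tW_t+w_t$, where $w_t\ge0$. Put $\Psi_s=E_s-2\eta\beta_s^2\log W_s$. Then*

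$$\Psi_t-\Psi_{t+1}\ge\eta\Big[\frac{2\beta_t^2w_t}{W_{t+1}}+\frac{\|\nabla_t\|^2}{16}-\frac{2\beta_t^2}k-11c\Lambda\beta_tG_t\Big]-\vartheta.\tag{13}$$

*Proof.* By (5), $k\ge1$ and $c\le1/20$,

$$\frac{\|p^t\|^2}{2\eta^2}\le\frac{\beta_t^2}2+\frac{3\beta_t^2}{2k}+10c\beta_tG_t+\frac{\|\nabla_t\|^2}{32}.$$

With $z=\|r^t\|/(\eta\beta_t)>0$, we have $-\log\mu_t=\log\frac{2z}{1+z}\le\frac{z-1}{z+1}\le\frac{z^2-1}4$. Since $\mu_tW_t\le W_{t+1}-w_t$, we obtain

$$\frac{\|r^t\|^2-\eta^2\beta_t^2}{2\eta}\ge-2\eta\beta_t^2\log\mu_t\ge2\eta\beta_t^2\Big(\log\frac{W_t}{W_{t+1}}+\frac{w_t}{W_{t+1}}\Big).$$

Lemmas 1 and 2 give $|\beta_{t+1}-\beta_t|\le12\ell cG_t$. Hence

$$2\eta(\beta_{t+1}^2-\beta_t^2)\log W_{t+1}\ge-48\ell\,\eta c\Lambda\beta_tG_t.$$

Combining these three estimates with Lemma 3 proves (13). ∎

### C. Proof of Theorem 1

Translate so that the minimizer is $0$ and $f^*=0$. Write $f_t=f(\theta^t)$, and suppose $f_t>\epsilon$ for $0\le t\le T$. We bound $T$.

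The choice of $K$ gives $\beta/k\le a\epsilon/R$, $\Lambda\beta^2\le a^2L\epsilon$ and $c\Lambda\le a/n$. Therefore, for $t\le T$,

$$G_t\le2\sqrt{Lf_t},\qquad c\Lambda G_t\le2af_t/R,\qquad\|\xi^t\|\le11af_t/R.\tag{14}$$

**Step 1: The reference direction points toward the minimizer.** Let $Q_t=-\langle r^t,\theta^t\rangle$. Since $x^{t+1}=x^t+r^{t+1}$, we have

$$\|x^t\|^2=\|\theta^t\|^2+2Q_t+\|r^t\|^2,\qquad\|x^t\|^2=\|x^{t+1}\|^2+2Q_{t+1}+3\|r^{t+1}\|^2.\tag{15}$$

We claim that $Q_t\ge\eta\epsilon/4$ and $\|\theta^t\|\le\|x^t\|\le2R$ for $t\le T$. At $t=0$, convexity gives $Q_0\ge\eta f_0$, and $\|x^0\|\le(1+\ell)R$.

If the claim holds at $t<T$, then $r^t\ne0$. By (6), convexity, Lemma 2 and (14),

$$\begin{aligned}Q_{t+1}&=\mu_tQ_t+\tfrac\eta2\langle\nabla_t-\xi^t,\theta^t\rangle-\langle r^{t+1},\Delta^t\rangle\\&\ge\mu_tQ_t+\big(\tfrac12-11a-20\ell\big)\eta f_t\ \ge\ \mu_tQ_t+\tfrac14\eta f_t.\end{aligned}\tag{16}$$

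With (15), this proves the claim at $t+1$. Summing the second identity in (15) also gives $\sum_{t=1}^TQ_t\le2R^2$.

**Step 2: The potential decreases.** We have $f_t\le2LR^2$, so $G_t\le3LR$ and $Q_t\le18\eta LR^2$. By (16), Lemma 4 applies with $W_t=4Q_t/(\eta\epsilon)\in[1,72n^2]$ and $w_t=f_t/\epsilon$. The positive terms in the bracket of (13) are

$$\Pi_t=\frac{\eta\beta_t^2f_t}{2Q_{t+1}}+\frac{\|\nabla_t\|^2}{16}\ \ge\ \frac{\beta f_t}{32\chi^2R}.$$

To see the inequality when $\|\nabla_t\|\le\beta$, use $Q_{t+1}\le5\eta G_tR\le10\eta\beta R$ in the first term. When $\|\nabla_t\|>\beta$, use $\|\nabla_t\|\ge f_t/(2R)$ in the second.

By (14), the negative terms total at most $24a\beta f_t/R\le\Pi_t/2$. Thus

$$\Psi_t-\Psi_{t+1}\ge\frac{\eta\Pi_t}2\ge\frac{\eta^2\beta^2f_t}{4\chi^2Q_{t+1}}.\tag{17}$$

**Step 3: Summation.** Smoothness and $f\ge0$ give $f(y)\le2f(z)+L\|y-z\|^2$ for all $y,z$. Applying this in both directions to $x^t$ and $\theta^t$, and using Lemma 2 and (14), yields

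$$f_t/2\le E_t\le2f_t+36\ell(1+\ell)f_t\le3f_t.$$

Also $0\le2\eta\beta_t^2\log W_t\le\epsilon/4$, so $\epsilon/4\le\Psi_t\le3f_t$. Divide (17) by $\Psi_t$ and sum:

$$\frac{\eta^2\beta^2}{12\chi^2}\sum_{t=1}^T\frac1{Q_t}\le\log\frac{\Psi_0}{\Psi_T}\le\log(6n^2)\le\Lambda.$$

By Cauchy–Schwarz,

$$T^2\le\sum_{t=1}^TQ_t\sum_{t=1}^T\frac1{Q_t}\le\frac{24\chi^2R^2\Lambda}{\eta^2\beta^2}.$$

Substituting $\beta=aK\epsilon/R$ proves (9). ∎

### D. Proof of Theorem 2

Here $\beta=aK\epsilon$ and $c\le a/K^2$.

**Step 1: The stopping time.** For $t<\tau$ we have $\|r^t\|>\eta\epsilon Z_t/2$. Then (6) and (7) give

$$\tfrac12Z_t+\tfrac12\le Z_{t+1}\le\tfrac12Z_t+aK+\tfrac12.$$

Hence $1\le Z_t\le2aK+1\le2K$ for $t\le\tau$.

Apply Lemma 4 with $W_t=Z_t$, $w_t=1/2$ and $\Lambda=1+\log K\le K$. The first term in the bracket is at least $\beta_t^2/(2K)$. The losses satisfy

$$\frac{2\beta_t^2}k\le\frac{\beta_t^2}{4K},\qquad11c\Lambda\beta_tG_t\le\frac{\|\nabla_t\|^2}{16}+(11a\chi+484a^2)\frac{\beta_t^2}K,\qquad\vartheta\le\frac{\ell^2\eta\beta_t^2}{K^3}.$$

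The last bound uses $\rho\epsilon K^4\le L^2$. Consequently $\Psi_t-\Psi_{t+1}\ge\eta\beta^2/(8\chi^2K)$ for $t<\tau$.

From (11), $E_0\le\Gamma+2\eta\|\nabla_0\|^2\le2\Gamma$ and $E_t\ge f(\theta^t)-f^*-\frac\eta8\|\nabla_t\|^2\ge0$. Telescoping shows that $\tau$ is finite and

$$\tau\le16\chi^2K\Big(\frac\Gamma{\eta\beta^2}+\log2K\Big),$$

which is (10).

**Step 2: The total weight is small when the gradient is large.** We claim that

$$(Z_t-2)G_t\le32aK\beta\qquad(t\le\tau).\tag{18}$$

This holds at $t=0$. If $G_t\le15\beta$, then $G_{t+1}\le16\beta$ and $Z_{t+1}-2\le2aK$, which gives (18) at $t+1$.

If $G_t>15\beta$, Lemma 2 gives $\|r^t\|\ge4\eta\beta$. Then $\mu_t\le5/8$, and so $Z_{t+1}-2\le\frac58(Z_t-2)$. Since $\frac58(1+2\ell)<1$, the claim again passes to $t+1$.

**Step 3: The averaged iterates are close together.** Add an index $-1$, with $\theta^{-1}=\theta^0$ and $\xi^{-1}=0$. Let $\pi^0$ be the point mass at $-1$. Obtain $\pi^{t+1}$ by scaling $\pi^t$ by $1-\frac1{2Z_{t+1}}$ and putting the remaining mass at $t$. By (6) and (7),

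$$\bar\theta^t=\sum_s\pi_s^t\theta^s,\qquad-\frac{r^t}{\eta Z_t}=\sum_s\pi_s^t(\nabla_s-\xi^s).\tag{19}$$

Let $y_t=\big(\sum_s\pi_s^t\|\theta^s-\theta^t\|^2\big)^{1/2}$. Then $y_0=0$, and Minkowski's inequality gives

$$y_{t+1}\le\Big(1-\frac1{4Z_{t+1}}\Big)y_t+2\eta G_t.$$

Put $X_t=16aK\beta+G_t$. By (18), $X_t/Z_t\ge G_t/2$. By Lemma 2, $X_t\le X_{t+1}+2\ell G_t$. So $y_t\le20\eta X_t$ implies

$$y_{t+1}\le20\eta X_{t+1}-\tfrac52\eta G_{t+1}+(2+40\ell)\eta G_t\le20\eta X_{t+1}.$$

At the stopping time, $\|r^\tau\|\le\eta(\beta+\epsilon/2)$, so Lemma 2 gives $\|\nabla_\tau\|\le8\beta+\epsilon$. Hence $X_\tau\le2K^2\epsilon$ and $y_\tau\le40\eta K^2\epsilon$.

**Step 4: Stationarity.** By Step 3, $\sum_s\pi^\tau_s\|\nabla_s\|\le\|\nabla_\tau\|+Ly_\tau\le2K^2\epsilon$. Then (5) and (19) give

$$\Big\|\sum_s\pi_s^\tau\nabla_s\Big\|\le\frac\epsilon2+\frac\beta k+10cK^2\epsilon\le\Big(\frac12+11a\Big)\epsilon.$$

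Expand each $\nabla_s$ around $\bar\theta^\tau$. The linear terms cancel, so

$$\Big\|\nabla f(\bar\theta^\tau)-\sum_s\pi_s^\tau\nabla_s\Big\|\le\frac\rho2\sum_s\pi_s^\tau\|\theta^s-\bar\theta^\tau\|^2\le\frac\rho2y_\tau^2\le800\ell^2\epsilon.$$

The two bounds sum to less than $\epsilon$. ∎

### E. Proof of Theorem 3

For (a), put $\gamma=22\epsilon/R$ and $D=R/2$. For (b), put $\gamma=4\epsilon$ and $D=\Gamma/\gamma$. Let $\theta^0=0$ and

$$f(\theta)=\gamma D\Big(\sqrt{1+q(\theta/D)}-1\Big),\qquad q(z)=(z_1-1)^2+(z_2-z_1)^2.$$

The map $(z_1,z_2)\mapsto(z_1,z_2-z_1)$ has singular values $(\sqrt5\pm1)/2$. Hence $f$ is convex and $(3\gamma/D)$-smooth, its Hessian is $O(\gamma/D^2)$-Lipschitz, and $\|\nabla f\|\le2\gamma$. It attains its minimum $0$ at $D(e_1+e_2)$, and $f(0)\le\gamma D$. For large $C$, it therefore belongs to the required class.

We have $q(\theta/D)\ge1/5$ on the cone $\{2|\theta_2|\le\theta_1\}$ and on the ball $\{\|\theta\|\le D/2\}$. On both sets, $f>\gamma D/11$ and $\|\nabla f\|>\gamma/4$, so the target accuracy is not met. Both sets are convex, so it suffices to keep the iterates in one of them.

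**Case 1: $c\sigma>30k\gamma$.** Let $\mathcal C=\{z\in\operatorname{span}(e_1,e_2):2|z_2|<z_1\}$. It contains $r^0=\eta\gamma e_1/\sqrt2$.

Suppose $r^t\in\mathcal C$. Reflecting a coordinate $j\ge3$ fixes $r^t$ and $\nabla_t$ and permutes the drifts. Hence $\Delta^t\in\operatorname{span}(e_1,e_2)$. By (4),

$$\Delta^t/\eta=c\sigma\big(u^t+u^t_1e_1/k\big)+h,\qquad\|h\|\le6\|\nabla_t\|\le12\gamma.$$

Since $u^t\in\mathcal C$, we have $u_1^t>2/\sqrt5$, and so

$$\frac{\Delta_1^t\pm2\Delta_2^t}\eta>\frac{2c\sigma}{\sqrt5\,k}-12\sqrt5\,\gamma>0.$$

Thus $\Delta^t$ and $r^{t+1}$ lie in $\mathcal C$. By induction, the iterates never leave the closure of $\mathcal C$.

In the remaining cases $c\sigma\le30k\gamma$, and (4) gives

$$\|\Delta^t\|\le\eta(2c\sigma+12\gamma)\le72\eta k\gamma\qquad\text{whenever }\|\nabla_t\|\le2\gamma.\tag{20}$$

**Case 2: $c\sigma\le30k\gamma$ and $\eta\le4/L$.** By (20), $\|\theta^t\|\le D/2$ for $t\le LD/(576k\gamma)$. Substituting $D$ and $\gamma$ gives the stated bounds. This completes (b).

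**Case 3: $c\sigma\le30k\gamma$ and $\eta>4/L$, in part (a).** Use instead $\theta^0=-Re_2$ and $f(\theta)=\phi(\theta_2)$, where $\phi(0)=0$ and $\phi'(y)=\min\{Ly,\gamma\}$. Then $f(\theta^0)=LR^2/2>\epsilon$ and $u^0=e_2$.

By (1), $\langle v_m^0,u^0\rangle\ge\langle g_m^0,u^0\rangle$ for every $m$. The first round therefore overshoots to $\theta_2^1\ge(\eta L-1)R$. While $\theta_2^t\ge0$, the bound (20) applies. Since $\eta L-2\ge\eta L/2$, we get $\theta_2^t\ge R$ for $1\le t\le LR/(144k\gamma)$. In these rounds $f(\theta^t)\ge\gamma R/2>\epsilon$, because $\gamma\le LR$. This completes (a).

If $c\sigma=0$, Case 1 does not occur and (20) holds with $k$ replaced by $1$. ∎
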